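# How Robust is Pure Non-Signalling? The Dependence on the Number of Parties

Claude

*Autonomous unpublished manuscript*

### Abstract

Houghton-Larsen proved that a multipartite quantum channel can be realised by local operations on a shared state exactly when it has a non-signalling Stinespring dilation. He observed that, for two parties, an error $\varepsilon$ in the hypothesis costs at most $3\varepsilon$ in the conclusion. We determine up to constant factors how this loss grows with the number $n$ of parties, for finite-dimensional systems and in the purified diamond-distance.

The optimal factor lies between $n$ and $1+\sqrt2(n-1)$, even though signalling is bounded across every cut. For two parties it is exactly $1+\sqrt2$. The linear loss persists for exactly non-signalling behaviours with binary inputs and $O(n)$ outputs per party. Such a behaviour can have a dilation which signals only $O(1/n)$ across each cut, and yet win with certainty a game of quantum value at most $9/10$. For unitary channels which preserve the local dimensions, the optimal factor (over all dimensions) is instead $\Theta(\log n)$.

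---

### §1. Introduction and Outline.

Non-signalling alone does not make a behaviour quantum, as the PR box shows. Section 5.1.1 of Ref. [HL21] closes this gap by moving the requirement to a dilation. Call a channel *purely non-signalling* if it has a Stinespring dilation, with the environment divided among the parties, which is non-signalling. The result *Purely Non-Signalling means Bell* says that these are precisely the *Bell-channels*, those implemented by local operations on a shared state.

Two remarks accompany the underlying theorem. One extends it to any number of parties by induction. The other makes the bipartite case robust, with a loss of a factor $3$. We ask what happens when the two remarks are combined:

*If a pure channel signals at most $\varepsilon$ across every cut of $n$ parties, how far can it be from a Bell-channel?*

If only single parties were constrained, a loss growing with $n$ would be unsurprising, since weak interactions along a chain accumulate. But such a chain signals strongly from the odd sites to the even ones. A causal specification in the sense of Ref. [HL21] constrains every set of parties, and one might hope that these exponentially many conditions give a bound independent of $n$. We will see that, in the worst case, they improve on the $n$ single-party conditions by at most a factor $\sqrt2$.

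**An Upper Bound.** After fixing definitions in Section 1, we prove in Section 2 the bound $(1+\sqrt2(n-1))\varepsilon$. The proof moves the channel, one party at a time, from one copy of its input to another. For two parties the bound is optimal.

**Secret Sharing.** Section 3 contains the main construction. The parties share a secret bit which any two of them can read but no single one can. Each input adds a phase of order $1/n$, conditioned on the secret. Any two parties can apply their phases themselves, and a single party's phase is negligible, so the channel hardly signals. Nevertheless, no Bell-channel can accumulate the total phase. With one more party, the example becomes an exactly non-signalling behaviour which violates a quantum Bell-inequality.

**Unitary Channels.** That construction needs room in the outputs for a shared entangled state. A unitary channel has no such room, and in Section 4 we show that the loss is then logarithmic.

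### §2. Comparison to Existing Literature.

**Structure from Non-Signalling.** Exactly non-signalling unitaries are products [BGNP01], and one-way non-signalling channels have the expected circuit form [ESW02]. The approximate statement in Ref. [HL21] is the closest predecessor of this work. Its constant $3$ applies to dilational metrics in a general class of theories, whereas our improvement is specific to quantum theory. I know of no earlier lower bound growing with $n$ under the hypothesis on all cuts.

**Robustness.** Our basic tool is the continuity of Stinespring dilations [KSW08]. Dimension-independent stability for unitaries follows from near inclusions of algebras [Chr80], as developed for spin chains in Ref. [RWW22]. The bipartite Lemma 4.1 is of this kind and is not claimed as new. The product test of Ref. [HM13] has soundness independent of $n$ for states, and for unitaries in Hilbert–Schmidt distance. Theorem 4.5 shows that robustness in a worst-case distance must depend on $n$. The rounding of approximately non-signalling classical behaviours is studied in Ref. [LW16], with no condition on dilations.

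**Borrowed Ideas.** The states in Section 3 are, up to a Fourier transform, superpositions of Shamir shares [Sha79]. The obstruction resembles the approximate Eastin–Knill theorem [FNA+20]. Using an extra player to force classical behaviour is a standard device for entangled games [KKM+11]. Entropy as an obstruction to the stability of additivity goes back to Ribe [Rib79]; see Refs. [KR83, Lac99] for the commutative, linear theory. Lemma 4.4 is an operator version of the principle that limited independence fools products of small total variance [GKM15].

### §3. Contributions.

1. Proving that the optimal robustness constant satisfies $n\le C_n\le 1+\sqrt2(n-1)$ for $n\ge2$, and that $C_2=1+\sqrt2$ (Theorems 2.1, 2.2 and 3.3).
2. Constructing exactly non-signalling behaviours with binary inputs and $O(n)$ outputs per party for which the loss is linear (Theorem 3.6, Corollary 3.7). With at most four outputs per party, the loss is still $\Omega(n/\log n)$ (Proposition 3.8).
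3. Proving that unitaries which preserve the local dimensions, and signal at most $\varepsilon$, have worst-case distance $\Theta(\min\{1,\varepsilon\log n\})$ from the Bell-channels, for $n\geq 3$ and unrestricted dimensions (Theorems 4.3 and 4.5).

---

## 1. Approximate Pure Non-Signalling

Hilbert spaces are finite-dimensional, except in commuting-operator strategies. An $n$-partite channel goes from $X=\bigotimes_{i\in[n]}X_i$ to $Y=\bigotimes_{i\in[n]}Y_i$, and we write $X_S=\bigotimes_{i\in S}X_i$. We identify an isometry with the channel it defines, and put $\operatorname{Re}M=(M+M^*)/2$. A *Bell-channel* is a channel $\varrho\mapsto(\bigotimes_iT_i)(\varrho\otimes s)$, where $s$ is an $n$-partite state and $T_i$ acts on $X_i$ and the $i$th part of $s$. The Bell-channels form a convex set.

Let $F(\varrho,\varrho')=\|\sqrt\varrho\sqrt{\varrho'}\|_1$ be the fidelity and $P=\sqrt{1-F^2}$ the purified distance. The *purified diamond-distance* is

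$$P_\diamond(T,T')=\max_\phi P\big((T\otimes\mathrm{id})(\phi),(T'\otimes\mathrm{id})(\phi)\big),$$

where $\phi$ ranges over pure states on the input and a reference system. Both $P$ and $P_\diamond$ are metrics, and neither increases under channels. We use three further standard facts.

- **(P1)** If two states are at purified distance $\delta$, the probabilities of any measurement event differ by at most $\delta$.
- **(P2)** If the event has probability $0$ in one of the states, it has probability at most $\delta^2$ in the other.
- **(P3)** For isometries, $P_\diamond(V,V')\le\|V-V'\|$. If $\operatorname{Re}(V'^*V)\ge\sqrt{1-\varepsilon^2}$, then $P_\diamond(V,V')\le\varepsilon$ and $\|V-V'\|\le\sqrt2\,\varepsilon$.

**Lemma 1.1.** (Uhlmann's Theorem for Channels [KSW08].)
*Let $V:X\to Y\otimes E$ and $V':X\to Y\otimes E'$ be Stinespring isometries of channels at $P_\diamond$-distance at most $\varepsilon\le1$. Then there is a contraction $D:E\to E'$ with*

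$$\operatorname{Re}\big(V'^*(1\otimes D)V\big)\ge\sqrt{1-\varepsilon^2}.$$

*After enlarging $E'$, we may take $D$ to be an isometry.*

*Proof.* For each input state $\varrho$, Uhlmann's theorem gives a contraction $D$ with $\operatorname{Re}\operatorname{tr}(\varrho V'^*(1\otimes D)V)\ge\sqrt{1-\varepsilon^2}$. The expression is affine in each of $\varrho$ and $D$, so by the minimax theorem one $D$ works for all $\varrho$. For the last claim, replace $D$ by $D\oplus(1-D^*D)^{1/2}$. ∎

In particular, $P_\diamond$ agrees with the metric defined through dilations in Ref. [HL21].

**Definition 1.2.** (Signalling and Distance from Bell.)
For an $n$-partite channel $T$ and $S\subseteq[n]$, let

$$\operatorname{sig}_S(T)=\min_{T':X_{S^c}\to Y_{S^c}}P_\diamond\big(\operatorname{tr}_{Y_S}\circ T,\ \operatorname{tr}_{X_S}\otimes T'\big),\qquad \operatorname{sig}(T)=\max_S\operatorname{sig}_S(T).$$

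Let $\operatorname{bell}(T)$ be the infimum of $P_\diamond(T,B)$ over Bell-channels $B$. We call $T$ *$\varepsilon$-purely non-signalling* if it has a Stinespring isometry $V:\bigotimes_iX_i\to\bigotimes_i(Y_i\otimes E_i)$ with $\operatorname{sig}(V)\le\varepsilon$. Finally, $C_n$ is the least constant such that $\operatorname{bell}(V)\le C_n\operatorname{sig}(V)$ for all $n$-partite isometries $V$.

Neither $\operatorname{sig}_S$ nor $\operatorname{bell}$ increases when the parties process their outputs locally. This has two consequences. A channel obtained from an isometry $V$ by local processing is $\operatorname{sig}(V)$-purely non-signalling. And every $\varepsilon$-purely non-signalling channel $T$ has $\operatorname{bell}(T)\le C_n\varepsilon$.

In the examples of Sections 2 and 3, $X_i$ is a tensor factor of $Y_i$. Then $\operatorname{sig}_S(V')=0$ for any isometry $V'=U(1_{X_S}\otimes W)$ with $U$ a unitary on $Y_S$. We bound $\operatorname{sig}_S(V)$ by $P_\diamond(V,V')$ for such a $V'$.

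## 2. A Linear Upper Bound

**Theorem 2.1.** (Robust Structure from Non-Signalling.)
*Let $n\ge2$, and let $V$ be an $n$-partite isometry with $\operatorname{sig}_{\{i\}}(V)\le\varepsilon$ for every $i$. Then*

$$\operatorname{bell}(V)\le\big(1+\sqrt2(n-1)\big)\varepsilon .$$

*Proof.* Call the right-hand side $\delta$. We may assume $\delta<1$. With $\alpha=\arcsin\varepsilon\le\pi\varepsilon/2$, we then have $2(n-1)\alpha<\pi$.

*Local decoders.* The channel $\operatorname{tr}_{Y_i}\circ V$ has Stinespring isometry $V$, with environment $Y_i$. Its non-signalling approximation has one of the form $1_{X_i}\otimes W_i$, with environment $X_i\otimes E_i$. After enlarging $E_i$, Lemma 1.1 gives an isometry $D_i:Y_i\to X_i\otimes E_i$ relating the two. Put $E=\bigotimes_iE_i$ and

$$K=\Big(\bigotimes_jD_j\Big)V,\qquad K_i=\Big(\bigotimes_{j\ne i}D_j\Big)(1_{X_i}\otimes W_i).$$

These are isometries $X\to X\otimes E$. Moreover, $K_i$ acts as the identity on $X_i$, and

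$$\operatorname{Re}(K_i^*K)\ge\cos\alpha. \tag{1}$$

*A fixed input.* Fix a unit vector $\phi\in X\otimes R$, and let $\Phi=\phi\otimes\phi\in X\otimes R\otimes X'\otimes R'$. For $M:X\to X\otimes E$, let $M^{[k]}$ denote $M$ applied to the registers $X'_1,\dots,X'_k,X_{k+1},\dots,X_n$. Since $K_i$ does not touch its $i$th register, we may define

$$v_i:=K_i^{[i-1]}\Phi=K_i^{[i]}\Phi .$$

The angle $\arccos\operatorname{Re}\langle\cdot,\cdot\rangle$ is a metric on unit vectors. By (1), both $v_i$ and $v_{i+1}$ are within angle $\alpha$ of $K^{[i]}\Phi$. Hence

$$\operatorname{Re}\langle v_1,v_n\rangle\ge\cos\big(2(n-1)\alpha\big)=1-2\sin^2\big((n-1)\alpha\big)\ge1-2(n-1)^2\varepsilon^2>0 .$$

In $v_1$ only the first copy of $\phi$ has been acted upon, and in $v_n$ only the second. Therefore $\langle v_1,v_n\rangle=\langle u_1,u_n\rangle$, where $u_j=(\langle\phi|\otimes1_E)K_j\phi\in E$. So $\|u_j\|^2\ge1-2(n-1)^2\varepsilon^2$ for some $j\in\{1,n\}$. With $\psi=u_j/\|u_j\|$ we get

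$$P(K\phi,\phi\otimes\psi)\le P(K\phi,K_j\phi)+\sqrt{1-\|u_j\|^2}\le\delta .$$

Let $B_\phi$ be the Bell-channel in which the parties share $\psi$ and party $i$ applies a channel left-inverse to $D_i$. On the input $\phi$, the outputs of $V$ and $B_\phi$ are at distance at most $\delta$.

*All inputs at once.* Suppose $B$ has Kraus operators $B_k$ and $\phi$ has marginal $\varrho$ on $X$. The squared fidelity between the outputs of $V$ and $B$ is

$$h(\varrho,B)=\sum_k|\operatorname{tr}(\varrho V^*B_k)|^2 .$$

This function is continuous, convex in $\varrho$ and affine in $B$. The states form a compact convex set and the Bell-channels a convex set. Sion's minimax theorem [Sio58] thus gives $\sup_B\min_\varrho h=\min_\varrho\sup_Bh\ge1-\delta^2$. ∎

**Theorem 2.2.** (The Bipartite Constant.) $C_2=1+\sqrt2$.

*Proof.* Only the lower bound remains. Let $u\in\mathbb R^{m+1}$ be the unit vector with equal positive entries, and let $b_1,\dots,b_m$ be an orthonormal basis of $u^\perp$. For $w\in u^\perp$ and small $t>0$, put

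$$r(w)=\frac{u+tw}{\|u+tw\|},\qquad\chi(w)=\sum_zr(w)_z\,|z\rangle|z\rangle .$$

For $x,y\in[m]$, let $w_{xx}=(1+\sqrt2)b_x$, and let $w_{xy}=(b_x+b_y)/\sqrt2$ if $x\ne y$. Define $V|x,y\rangle=|x,y\rangle\otimes\chi(w_{xy})$. Each party keeps its input and receives one half of $\chi$.

Every $w_{xy}$ is at distance $1$ from both $\sqrt2b_x$ and $\sqrt2b_y$. Replacing $w_{xy}$ by one of these removes the dependence on one input. So $\operatorname{sig}(V)\le t+O(t^2)$ by (P3), where implied constants may depend on $m$.

Let $B$ be a Bell-channel at distance $\delta\le3t$ from $V$, and measure the two $z$-registers in its output. The first outcome has a distribution $p_x$ depending only on $x$, and the second has a distribution $p'_y$ depending only on $y$. By (P2) the outcomes differ with probability at most $\delta^2$, so $\|p_x-p'_1\|_1=O(t^2)$.

The input $(x,x)$ shows that $\|\sqrt{p_x}-r(w_{xx})\|\le\delta+O(t^2)$. All these distributions are therefore near the uniform one, where the entrywise square root is Lipschitz. Hence

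$$\big\|\sqrt{p'_1}-u-t(1+\sqrt2)b_x\big\|\le\delta+O(t^2)\quad\text{for all }x.$$

The mean squared distance from any point to $b_1,\dots,b_m$ is at least $1-1/m$. Thus $\operatorname{bell}(V)\ge(1+\sqrt2)\sqrt{1-1/m}\;t-O(t^2)$. Let $t\to0$ and then $m\to\infty$. ∎

## 3. The Linear Loss is Necessary

Fix $n\ge2$, a power $q$ of $2$ with $n\le q<2n$, and distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. In the plane $\mathbb F_q^2$, consider the lines $L_j=\mathbb F_q\cdot(1,\alpha_j)$ and the point $\omega=(0,1)$. For $i\ne j$,

$$L_i\cap L_j=\{0\},\qquad\omega\notin L_j,\qquad L_i+L_j=\mathbb F_q^2. \tag{2}$$

For a bit $t$, let $\mathcal C_t=\{c\in L_1\times\dots\times L_n:\sum_jc_j=t\omega\}$. Bits are added modulo $2$. For a function $g$ on $\{0,1\}^n$, we write $g_k$ for its average over the strings of Hamming weight $|x|=k$.

A *behaviour* is a channel with classical inputs and outputs. It is non-signalling if, for each party, the joint distribution of the other parties' outputs is independent of that party's input.

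### 3.1 Pure Channels

**Lemma 3.1.** (Slow Drift.)
*Consider a non-signalling behaviour in which party $j\in[n]$ has input $x_j\in\{0,1\}$ and output $c_j\in L_j$, and a further party without input outputs a bit $u$. Put*

$$g(x)=\Pr\nolimits_x[c\in\mathcal C_u],\qquad e(x)=\Pr\nolimits_x[c\notin\mathcal C_0\cup\mathcal C_1].$$

*Then $g_{k+1}-g_k\le e_k/(n-k)$ for $0\le k<n$.*

*Proof.* Let $\xi=u\omega+\sum_jc_j$, so that $g(x)=\Pr_x[\xi=0]$. Let $x^j$ be $x$ with its $j$th bit flipped. The event $\xi\in L_j$ does not depend on $c_j$, so its probability does not depend on $x_j$. Hence

$$g(x^j)\le\Pr\nolimits_{x^j}[\xi\in L_j]=\Pr\nolimits_x[\xi\in L_j]=g(x)+\Pr\nolimits_x[\xi\in L_j\setminus\{0\}].$$

By (2), the events $\xi\in L_j\setminus\{0\}$ are disjoint, and each implies $c\notin\mathcal C_0\cup\mathcal C_1$. For $|x|=k$, summing over the $j$ with $x_j=0$ gives $\sum_jg(x^j)\le(n-k)g(x)+e(x)$. Now average over $x$. ∎

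**Example 3.2.** (Rotation by a Shared Secret.)
Let $\phi_t$ be the uniform superposition over $\mathcal C_t$, with party $j$ holding $c_j$. Put $\psi_\theta=\cos\theta\,\phi_0+i\sin\theta\,\phi_1$, so that $\langle\psi_\theta,\psi_{\theta'}\rangle=\cos(\theta-\theta')$. For $\theta_0\in\mathbb R$ and $0<a\le\pi/2$, define

$$V|x\rangle=|x\rangle\otimes\psi_{\theta(x)},\qquad\theta(x)=\theta_0-2a|x|,\qquad x\in\{0,1\}^n .$$

Suppose $S$ contains two parties $i\ne j$. By (2), we have $\omega=\lambda_i+\lambda_j$ with $\lambda_i\in L_i$ and $\lambda_j\in L_j$. Translating $c_i$ by $\lambda_i$ and $c_j$ by $\lambda_j$ defines a self-adjoint unitary $J$ which exchanges $\phi_0$ and $\phi_1$. (Its eigenvalue is the secret.) Since $e^{i\theta'J}\psi_\theta=\psi_{\theta+\theta'}$, we have $V=U(1_{X_S}\otimes W)$ with

$$U=\sum_{x_S}|x_S\rangle\langle x_S|\otimes e^{-2ia|x_S|J}.$$

Thus $\operatorname{sig}_S(V)=0$.

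If $S=\{j\}$, replace $x_j$ by $1/2$ in the formula for $\theta(x)$. This gives an isometry $V'$ with $\operatorname{sig}_S(V')=0$ and $V'^*V=\cos a$. Altogether, $\operatorname{sig}(V)\le\sin a$. ◆

**Theorem 3.3.** (Linear Lower Bound.) $C_n\ge n$ *for all* $n\ge2$.

*Proof.* Take $\theta_0=\pi/4+na$ in Example 3.2, and let $B$ be a Bell-channel at distance $\delta$ from $V$. Feeding basis states to $B$ and measuring the $c_j$ gives a non-signalling behaviour. Apply Lemma 3.1 to it with $u=0$. By (P1) and (P2), $|g(x)-\cos^2\theta(x)|\le\delta$ and $e(x)\le\delta^2$. Summing over $k$ gives

$$\sin(2na)=\cos^2(\tfrac\pi4-na)-\cos^2(\tfrac\pi4+na)\le2\delta+\Big(\sum_{k=1}^n\tfrac1k\Big)\delta^2 .$$

As $a\to0$, this gives $\operatorname{bell}(V)\ge(1-o(1))\,na$, while $\operatorname{sig}(V)\le a$. ∎

### 3.2 Exactly Non-Signalling Behaviours

The behaviour obtained by measuring Example 3.2 signals slightly. We now hide this signalling behind a one-time pad, and add a party which can be asked to reveal the pad.

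**Example 3.4.** (The Masked Behaviour.)
Let $m=\lceil n/2\rceil$, let $0<a\le\pi/(4m)$, and put $\theta(x)=\pi/4+a(m-2|x|)$. There are parties $0,1,\dots,n$ with binary inputs $x_0$ and $x=(x_1,\dots,x_n)$. The behaviour $Q_a$ is sampled as follows.

- Draw independent uniform bits $t,\sigma_1,\dots,\sigma_n$, and a uniform $c\in\mathcal C_t$. Put $\sigma=\sum_j\sigma_j$.
- Draw an independent bit $b$ with $\Pr[b=1]=\sin^2\theta(x)$. Put $u=t+b$.
- Party $j\ge1$ outputs $(c_j,\sigma_j)$, and party $0$ outputs $y=\sigma+x_0u$.

*The behaviour is exactly non-signalling.* The joint output of parties $1,\dots,n$ is independent of all inputs. Next, omit a party $j\ge1$. If $x_0=0$, no output involves $b$. If $x_0=1$, the missing bit $\sigma_j$ makes $y$ uniform and independent of the other remaining outputs. In both cases the distribution is independent of $x_j$.

*It is $\sin a$-purely non-signalling.* Let $\tilde\phi_b$ be the uniform superposition over the pairs $(u,c)$ with $c\in\mathcal C_{u+b}$, where party $0$ holds $u$. Let $\zeta$ be the uniform superposition over the tuples $(\sigma,\sigma_1,\dots,\sigma_n)$ with $\sigma=\sum_j\sigma_j$. Then $Q_a$ is obtained by local measurements from

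$$\tilde V|x_0,x\rangle=|x_0,x\rangle\otimes\big(\cos\theta(x)\,\tilde\phi_0+i\sin\theta(x)\,\tilde\phi_1\big)\otimes\zeta .$$

The vectors $\tilde\phi_0,\tilde\phi_1$ are exchanged by the operators $J$ of Example 3.2, and also by flipping $u$. The same argument therefore gives $\operatorname{sig}_{\{j\}}(\tilde V)\le\sin a$ for $j\ge1$, and $\operatorname{sig}_S(\tilde V)=0$ for every other $S$. ◆

For an arbitrary behaviour with these inputs and outputs, define

$$g(x)=\Pr[c\in\mathcal C_{y+\sigma}\mid x_0=1,x],\qquad e(x)=\Pr[c\notin\mathcal C_0\cup\mathcal C_1\mid x_0=1,x],$$

$$\eta(x)=\Pr[y\ne\sigma\mid x_0=0,x].$$

For $Q_a$ we have $g(x)=\cos^2\theta(x)$ and $e=\eta=0$.

A *commuting-operator behaviour* is one given by a unit vector $\psi$ in any Hilbert space and by projective measurements, those of different parties commuting. By Naimark's theorem, this includes all behaviours of Bell-channels.

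**Lemma 3.5.** (A Quantum Bell-Inequality.) *Every commuting-operator behaviour satisfies*

$$g_m-g_0\le\frac1m\sum_{k<m}e_k+\sqrt{\eta_0}+\sqrt{\eta_m}. \tag{3}$$

*Proof.* Let $R$ and $M$ be party $0$'s observables $(-1)^y$ for the inputs $0$ and $1$, respectively. On input $x$ to the other parties, let $Z_x$ be their observable $(-1)^\sigma$. Let $G_x$ be their observable which equals $(-1)^t$ when $c\in\mathcal C_t$, and $0$ otherwise. Then

$$g(x)=\tfrac12\langle\psi,(G_x^2+G_xMZ_x)\psi\rangle,\qquad\|(Z_x-R)\psi\|^2=4\eta(x).$$

Now let party $0$ instead ignore its input and produce a bit $u$ using the POVM $\frac12(1+(-1)^u\operatorname{Re}(MR))$. This POVM commutes with the other parties' measurements, so the new behaviour is non-signalling. In the notation of Lemma 3.1, it has the same function $e$, and its function $g$ is

$$g'(x)=\tfrac12\operatorname{Re}\langle\psi,(G_x^2+G_xMR)\psi\rangle .$$

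Thus $|g(x)-g'(x)|\le\frac12\|(Z_x-R)\psi\|=\sqrt{\eta(x)}$, and by concavity $|g_k-g'_k|\le\sqrt{\eta_k}$. Finally, $n-k\ge m$ for $k<m$, so Lemma 3.1 gives $g'_m-g'_0\le\frac1m\sum_{k<m}e_k$. ∎

**Theorem 3.6.** (Almost Purely Non-Signalling does not mean Almost Quantum.)
*For all $n\ge2$ and $\varepsilon>0$, there is an exactly non-signalling, $\varepsilon$-purely non-signalling behaviour $Q$ with $n+1$ parties, binary inputs and fewer than $4n$ outputs per party, such that*

$$P_\diamond(Q,Q')\ge\tfrac18\min\{1,n\varepsilon\}$$

*for every commuting-operator behaviour $Q'$. The same lower bound holds for $\operatorname{bell}(Q)$.*

*Proof.* Take $Q=Q_a$ with $a=\min\{\varepsilon,\pi/(4m)\}$, and let $\delta=P_\diamond(Q,Q')$. By (P1) and (P2), the behaviour $Q'$ has $g_m-g_0\ge\sin(2ma)-2\delta$ and $e,\eta\le\delta^2$. So (3) gives $\sin(2ma)\le4\delta+\delta^2\le5\delta$. On the other hand,

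$$\sin(2ma)\ge\frac{4ma}{\pi}\ge\frac2\pi\min\{1,n\varepsilon\},$$

and $2/(5\pi)>1/8$. For the last claim, decohering the inputs and outputs of a Bell-channel gives a quantum behaviour which is no further from $Q$. ∎

**Corollary 3.7.** (Perfect Strategies for Hard Games.)
*For all $n\ge2$ and $s\ge1$, there is a game with $s(n+1)$ players and binary inputs whose commuting-operator value is at most $(9/10)^s$. It is won with certainty by an exactly non-signalling behaviour which is $\frac{\pi\sqrt s}{2n}$-purely non-signalling.*

*Proof.* For $s=1$, the referee chooses one of five tests uniformly. In each test, $x$ is uniform among the strings of the stated weight.

| $x_0$ | weight of $x$ | accept if | probability of losing |
|---|---|---|---|
| $1$ | $0$ | $c\notin\mathcal C_{y+\sigma}$ | $g_0$ |
| $1$ | $m$ | $c\in\mathcal C_{y+\sigma}$ | $1-g_m$ |
| $1$ | uniform in $\{0,\dots,m-1\}$ | $c\in\mathcal C_0\cup\mathcal C_1$ | $\frac1m\sum_{k<m}e_k$ |
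| $0$ | $0$ | $y=\sigma$ | $\eta_0$ |
| $0$ | $m$ | $y=\sigma$ | $\eta_m$ |

The behaviour $Q_a$ with $a=\pi/(4m)\le\pi/(2n)$ never loses. For a commuting-operator behaviour, (3) and $\sqrt\eta\le\eta+\frac14$ show that the last column sums to at least $1/2$. So the value is at most $9/10$.

For general $s$, play $s$ independent copies with disjoint sets of players, and require all of them to be won. Conditioned on the inputs and outputs of the earlier copies, the players of the next copy still have a commuting-operator strategy. This gives the bound $(9/10)^s$.

For any set $S$ of players, take the tensor product of the comparison isometries from Example 3.4. Its overlap with $\tilde V^{\otimes s}$ is a scalar at least $\cos^sa$. Hence $\operatorname{sig}(\tilde V^{\otimes s})\le\sqrt{1-\cos^{2s}a}\le\sqrt s\,a$. ∎

For instance, $s=n$ gives signalling $O(1/\sqrt n)$ together with exponentially small quantum value. Nor does bounding the output alphabets restore robustness:

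**Proposition 3.8.** (Bounded Alphabets.)
*For large $n$, there is an exactly non-signalling behaviour with $n+O(\log^2n)$ parties, each having at most two inputs and four outputs, which is $O(\log n/n)$-purely non-signalling and wins with certainty a game of commuting-operator value at most $9/10$.*

*Proof.* Let $\ell=4\log_2q+1\le n$. For a polynomial $p$ over $\mathbb F_q$ of degree less than $\ell$, put $\nu_j=p(\alpha_j)(1,\alpha_j)\in L_j$. Call $p$ *good for* $S\subseteq[n]$ if the $\nu_j$ with $j\in S$ span $\mathbb F_q^2$ over $\mathbb F_2$.

For uniform $p$, any $\ell$ of the $\nu_j$ are independent and uniform on their lines. By (2), a non-zero $\mathbb F_2$-linear functional vanishes identically on at most one $L_j$. It therefore annihilates $\ell$ given $\nu_j$ with probability at most $2^{1-\ell}=q^{-4}$. By a union bound, if $|S|\ge\ell$ then $p$ fails to be good for $S$ with probability at most $q^{-2}$. From now on, draw $p$ uniformly among the polynomials good for $[n]$. The failure probability is then at most $2q^{-2}$.

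Given $p$, run Example 3.4 with $a=\pi/(4m)$, but let party $j$ hold and output a bit $\gamma_j$ in place of $c_j$. Thus $\gamma$ is uniform subject to $\sum_j\gamma_j\nu_j=t\omega$. Add $\ell\log_2q$ parties without inputs, each of which outputs one bit of $p$. The behaviour is non-signalling as before. In the isometry we superpose over $p$ and give every party a copy of $p$.

Consider a set of parties, and let $S$ be its intersection with $[n]$. If $|S|<\ell$, replacing $x_j$ by $1/2$ for $j\in S$ bounds its signalling by $\ell a$. If $|S|\ge\ell$, its members can apply the rotation of Example 3.2 controlled on $p$, whenever $p$ is good for $S$. The resulting comparison isometry has real overlap at least $1-4q^{-2}$, so the signalling is at most $\sqrt8/q$. Both bounds are $O(\log n/n)$.

The referee rejects unless the announced $p$ is good for $[n]$, and otherwise plays the five-test game with $c_j=\gamma_j\nu_j$. Conditioned on $p$, a commuting-operator strategy yields one for that game. ∎

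## 4. Unitary Channels

In this section $Y_i=X_i$ for every $i$, so that isometries are unitaries. We will twice use the following consequence of the polar decomposition. If a product of contractions $A\otimes B$ is within $\beta$ of a unitary $U$ in operator norm, then its singular values lie in $[1-\beta,1]$. So $U$ is within $2\beta$ of a product of unitaries.

### 4.1 A Logarithmic Upper Bound

**Lemma 4.1.** (One Cut.)
*If $U$ is unitary and $\operatorname{sig}(U)\le\varepsilon$, then for every $S$ there are unitaries $A$ on $X_S$ and $B$ on $X_{S^c}$ with $\|U-A\otimes B\|\le26\varepsilon$.*

*Proof.* Put $\gamma=3\sqrt2\,\varepsilon$. We prove the bound $6\gamma$, and may assume $3\gamma<1$. Regard $S$ and $S^c$ as two parties, and take $D_i,K,K_i$ from the proof of Theorem 2.1. Then $\|K-K_i\|\le\sqrt2\varepsilon$.

Compress $K_1-K_2$ by a unit vector of the first party's system. Since $K_i$ is the identity on the $i$th system, this shows that $\|K_1-1\otimes\psi\|\le2\sqrt2\varepsilon$ for some $\psi\in E_1\otimes E_2$ of norm at most $1$. Hence $\|K-1\otimes\psi\|\le\gamma$ and $\|\psi\|\ge1-\gamma$.

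With $\hat\psi=\psi/\|\psi\|$, the $E$-marginal $\tau$ of any output of $K$ thus satisfies $\langle\hat\psi,\tau\hat\psi\rangle\ge1-\gamma^2$. On the maximally mixed input, $U$ outputs the maximally mixed state, so $\tau$ is a product state. Consequently, some product unit vector $z_1\otimes z_2$ satisfies $\langle z_1\otimes z_2,\psi\rangle\ge(1-\gamma)^2$.

It follows that $\|(\langle z_1|D_1\otimes\langle z_2|D_2)U-1\|\le3\gamma$. So $U$ is within $3\gamma$ of a product of contractions, and within $6\gamma$ of a product of unitaries. ∎

**Lemma 4.2.** (The Linearised Problem.)
*Let $H$ be self-adjoint on a $k$-partite system. Suppose that for each $S$, it is within $\beta$ of some $H_S\otimes1+1\otimes H_{S^c}$. Then $H$ is within $2\beta\lceil\log_2k\rceil$ of a sum of self-adjoint single-party operators.*

*Proof.* By duality, the distance in question is the maximum of $\frac12\operatorname{tr}H(\varrho-\varrho')$ over states $\varrho,\varrho'$ with equal single-party marginals. Replacing a state $\varrho$ by $\varrho_S\otimes\varrho_{S^c}$ changes $\operatorname{tr}H\varrho$ by at most $2\beta$.

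Label the parties by distinct strings of $\lceil\log_2k\rceil$ bits. Make this replacement successively for the cuts defined by each bit. This takes both $\varrho$ and $\varrho'$ to the product of their common single-party marginals. Hence $\operatorname{tr}H(\varrho-\varrho')\le4\beta\lceil\log_2k\rceil$. ∎

**Theorem 4.3.** (Logarithmic Robustness.)
*There is an absolute constant $C$ such that, for $n\ge2$, every $n$-partite unitary $U$ with $Y_i=X_i$ admits local unitaries $U_i$ with*

$$\operatorname{bell}(U)\le\|U-U_1\otimes\dots\otimes U_n\|\le C\operatorname{sig}(U)\lceil\log_2n\rceil .$$

*Proof.* Put $\beta=26\operatorname{sig}(U)$ and $r=4\beta\lceil\log_2n\rceil$. It suffices to obtain the error $r$ when $r\le1/16$, since otherwise any product unitary has error at most $2\le32r$. We split off one party at a time, and remove the accumulated error after each step.

*Claim: If $U$ is within $1/4$ of a unitary $W$ which is a product over a given partition of $[n]$, then it is within $r$ of such a unitary.*

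Let $H=-i\log(W^*U)$, and let $S$ be a union of blocks. By Lemma 4.1, $W^*U$ is within $\beta$ of a product $A\otimes B$ across this cut, and $\|A\otimes B-1\|\le1/2$. Shift a phase between the factors so that $A$ has eigenvalue $1$. Then the eigenvalues of $B$ have arguments of modulus less than $\pi/4$, and those of $A$ less than $\pi/2$. So $\log(A\otimes B)=\log A\otimes1+1\otimes\log B$.

By its power series, the logarithm is $2$-Lipschitz on the ball of radius $1/2$ about the identity. Thus $H$ satisfies the hypothesis of Lemma 4.2 with constant $2\beta$, the blocks acting as parties. We obtain a sum $H'$ of self-adjoint single-block operators with $\|H-H'\|\le r$. The unitary $We^{iH'}$ proves the claim.

Now suppose $\|U-W_0\otimes W_1\|\le r$, where $W_0$ is a product of local unitaries on $[k]$ and $W_1$ is a unitary on the remaining parties. This holds trivially for $k=0$. Lemma 4.1 gives $\|W_0\otimes W_1-A\otimes B\|\le r+\beta$, with $A$ acting on $X_{k+1}$. Multiply by $W_0^*$ and compress by a unit vector in $X_{[k]}$. This gives $\|W_1-A\otimes B'\|\le r+\beta$ for a contraction $B'$.

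So $U$ is within $r+2(r+\beta)\le4r\le1/4$ of a product unitary in which party $k+1$ is also split off. The claim restores the error $r$, and the induction continues. ∎

### 4.2 A Logarithmic Lower Bound

The lower bound must exclude all Bell-channels, including those which use shared randomness or entanglement. The next lemma controls them.

**Lemma 4.4.** (Pairwise Independence Suffices.)
*For $j\in[n]$ and $z$ in a finite set, let $A_j(z)$ be a unitary on the $j$th factor of a tensor product. Suppose the uniform averages $\bar A_j=\mathbb E_zA_j(z)$ are positive semidefinite. Put $A(x)=\bigotimes_jA_j(x_j)$ and $\bar A=\bigotimes_j\bar A_j$. If the $x_j$ are uniform and pairwise independent, then for every unit vector $\psi$,*

$$\mathbb E\,\|A(x)\psi-\psi\|^2\le26\,\big(1-\langle\psi,\bar A\psi\rangle\big).$$

*Proof.* Write $A_j(z)=e^{iH_j(z)}$ with $\|H_j(z)\|\le\pi$. Put $N_j=1-\bar A_j=\mathbb E(1-\cos H_j)$ and $N=\sum_jN_j$. Note that $\mathbb E\sin H_j=0$.

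On $[-\pi,\pi]$ we have $t^2\le5(1-\cos t)$ and $|t-\sin t|\le2(1-\cos t)$. Hence $\mathbb EH_j^2\le5N_j$ and $\pm\mathbb EH_j\le2N_j$. Adding the two positive operators $(2N_j\pm\mathbb EH_j)\otimes(2N_k\mp\mathbb EH_k)$ gives $\mathbb EH_j\otimes\mathbb EH_k\le4N_j\otimes N_k$ for $j\ne k$. By pairwise independence,

$$\mathbb E\Big(\sum_jH_j(x_j)\Big)^2\le5N+4N^2 .$$

Split $\psi=\psi_1+\psi_2$ according to the spectral subspaces $N\le1$ and $N>1$. Since $|e^{it}-1|\le|t|$, we get $\mathbb E\|(A(x)-1)\psi_1\|^2\le9\langle\psi_1,N\psi_1\rangle$. Trivially, $\|(A(x)-1)\psi_2\|^2\le4\|\psi_2\|^2$. The triangle and Cauchy–Schwarz inequalities give

$$\mathbb E\|(A(x)-1)\psi\|^2\le13\,\langle\psi,\min\{N,1\}\psi\rangle .$$

Finally, $1-\bar A\ge1-e^{-N}\ge\frac12\min\{N,1\}$. ∎

**Theorem 4.5.** (The Logarithm is Necessary.)
*For all $n\ge3$ and $\varepsilon>0$, there is a diagonal $n$-partite unitary $U$, with local dimension depending on $n$ and $\varepsilon$, such that*

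$$\operatorname{sig}(U)\le\varepsilon\qquad\text{and}\qquad\operatorname{bell}(U)\ge\tfrac1{50}\min\{1,\varepsilon\log_2n\}.$$

*Proof.* Let $q$ now be a large prime power, and let $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ be distinct. Given $x\in\mathbb F_q^n$, call $I\subseteq[n]$ *collinear* if the points $(\alpha_j,x_j)$, $j\in I$, lie on a line. Define

$$f_S(x_S)=\min_{\mathcal P}\sum_{I\in\mathcal P}\frac{|I|}n\log_2\frac n{|I|},$$

where $\mathcal P$ ranges over the partitions of $S$ into collinear sets. Put $f=f_{[n]}$.

Partitions of $S$ and $S^c$ combine to a partition of $[n]$. Conversely, cutting every block along $S$ raises the entropy by at most one bit. Hence

$$f\le f_S+f_{S^c}\le f+1 .$$

So $U|x\rangle=e^{iaf(x)}|x\rangle$ is within $a/2$ of a product across every cut, and $\operatorname{sig}(U)\le a/2$.

If all $n$ points are collinear, then $f(x)=0$. If no three are collinear, then $f(x)$ takes a fixed value $f_*\ge\log_2(n/2)\ge\frac13\log_2n$. We choose $a=\min\{2\varepsilon,\pi/f_*\}$.

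Let $B$ be a Bell-channel at distance $\delta<1$ from $U$. It has a Stinespring isometry $(\bigotimes_jV_j)(1\otimes\psi)$ with $V_j:X_j\otimes\mathcal H_j\to X_j\otimes E_j$. Consider the contractions $A_j(z)=\langle z|V_j|z\rangle:\mathcal H_j\to E_j$. The channel $U$ has trivial environment, so Lemma 1.1 yields a vector $\psi'\in\bigotimes_jE_j$, which we may normalise, with

$$\operatorname{Re}\,e^{iaf(x)}\langle A(x)\psi,\psi'\rangle\ge1-\delta^2\quad\text{for all }x. \tag{4}$$

Dilate each $A_j(z)$ to a unitary on $\mathcal H_j\oplus E_j$. By the polar decomposition, we can then make every $\bar A_j$ positive by multiplying the $A_j(z)$ on the left by a unitary depending only on $j$. Apply the same unitaries to $\psi'$. Neither step affects (4), which now says that $\|A(x)\psi-e^{iaf(x)}\psi'\|\le\sqrt2\delta$.

A uniformly random $x$ has three collinear points with probability at most $n^3/q$. Put $\Delta=\delta^2+2n^3/q$. Averaging (4) gives $\|\bar A\psi\|\ge1-\Delta$, and hence

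$$\langle\psi,\bar A\psi\rangle\ge\|\bar A\psi\|^2\ge1-2\Delta .$$

For uniform $b_0,b_1\in\mathbb F_q$, consider the two random words

$$x_j=b_0+b_1\alpha_j,\qquad x'_j=b_0+b_1\alpha_j+\alpha_j^2 .$$

Each has uniform, pairwise independent coordinates. Always $f(x)=0$, while $f(x')=f_*$ because a parabola meets a line in at most two points. By Lemma 4.4, some word of each kind moves $\psi$ by at most $\sqrt{52\Delta}$.

Thus both $\psi'$ and $e^{iaf_*}\psi'$ are within $\sqrt{52\Delta}+\sqrt2\delta\le9\sqrt\Delta$ of $\psi$. It follows that

$$18\sqrt\Delta\ge|e^{iaf_*}-1|\ge\frac2\pi af_*\ge\frac4{3\pi}\min\{1,\varepsilon\log_2n\}.$$

Since $4/(54\pi)>1/50$, the theorem follows when $q$ is large enough. ∎

## 5. Summary and Outlook

We have seen how far the characterisation of Bell-channels by pure non-signalling can be made robust. For $n$ parties, signalling $o(1/n)$ in a Stinespring dilation guarantees closeness to a Bell-channel (Theorem 2.1). Signalling $O(1/n)$ does not, even when the behaviour is exactly non-signalling and no set of two or more parties can signal to its complement in the dilation (Example 3.4, Theorem 3.6). For unitaries which preserve the local dimensions, the corresponding threshold is $1/\log n$ (Theorems 4.3 and 4.5).

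Three questions are not settled here.

1. Does $C_n/n$ converge, and if so, to which number in $[1,\sqrt2]$?
2. Can the logarithm in Proposition 3.8 be removed, and what happens with binary outputs?
3. Theorem 4.5 uses large local dimensions. What is the optimal constant for unitaries on $n$ qubits?
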